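# Sparse deep neural networks for estimating partial derivatives off the data manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial derivatives of $\ell_1$-constrained softplus networks are known to be estimable at a polynomial rate, at every depth, when the inputs have a regular density. Many inputs instead lie exactly on a curved set, as when angles are encoded by their cosines and sines. For general smooth functions, derivatives normal to such a set are unidentifiable. We ask whether the $\ell_1$ constraint makes them estimable without any restriction on the width. Let $n_*=n/\log(2d)$, where $n$ is the sample size and $d$ the input dimension. For two-layer networks and at least two angles, we prove that the minimax squared error of the full gradient has the exact order $(\log\log n_*/\log n_*)^4$, and that constrained least squares attains it. For one angle the exponent is $8$. We then show that depth changes the answer. With three or more layers, no estimator converges faster than a power of $1/\log\log n_*$, so the sample complexity rises from exponential to at least doubly exponential.

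## 1 Introduction

Suppose that $n$ samples follow the regression model $y_i=f_0(x_i)+\xi_i$, where the dimension $d$ of $x_i$ may exceed $n$. The influence of each input on the response is commonly measured by a partial derivative of $f_0$ (Rosasco et al., 2013).

For neural networks this measure is attractive because it does not depend on the parametrization. Wu and Li (2024) studied softplus networks in which the absolute values of all the weights have a bounded sum. At every depth, they bounded the squared gradient error of least squares by $n^{-1/4}$, up to logarithms. Ding et al. (2024) and Xu and Yang (2026) obtained gradient rates with a Sobolev penalty, and Li and Lu (2024) studied derivative approximation by shallow networks. These results concern inputs that fill a domain of $\mathbb R^d$. Wu and Li also prescribe the normal derivative on its boundary, on the grounds that no samples lie beyond it.

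When the inputs lie on a manifold, that difficulty occurs at every point. Mukherjee, Wu and Zhou (2010) and Aswani, Bickel and Tomlin (2011) therefore estimate only the tangential derivative. Anders et al. (2020) pointed out that the normal derivatives of a smooth model can be changed without changing any prediction, and used this to manipulate explanations of neural networks. On the other hand, networks with analytic activations are rigid: Fefferman (1994) and Vlačić and Bölcskei (2021) identify finite networks from their complex singularities. Those theorems assume exact knowledge of the function and give no bounds uniform in the width.

This leaves a basic question about the class of Wu and Li. *Does a bound on the total weight allow one to estimate derivatives in directions in which the data never move?* Smoothness is not enough, and we shall see that a bound on the path norm is not enough either.

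We first show that the answer is yes for two layers and a family of designs that includes spheres and products of circles; see Theorem 3.8. The reason is that a bounded total weight permits only $O(t)$ neurons of size $1/t$ or more, and so few neurons cannot hide their singularities from the data. Secondly, we prove that the resulting rate is exact on products of circles, and that a third layer makes the problem exponentially harder; see Theorem 3.12. To our knowledge, these are the first minimax rates for normal derivatives of networks from data on a manifold. For three or more layers we prove only a lower bound.

**Notations.** We write $\|\cdot\|_p$ for vector norms and $\|A\|_{1,1}$ for the sum of the absolute entries of a matrix. The law of $x$ is $\mu$, and $\|g\|_{L^2}^2=\int\|g(x)\|_2^2\,d\mu(x)$. Positive constants $c,C$ may change from line to line. Throughout, $n_*=n/\log(2d)$.

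## 2 Problem setup

This section specifies the data, the hypothesis class and the loss.

### 2.1 Nonparametric regression problems

We observe $n$ independent copies of $(x,y)$, where $y=f_0(x)+\xi$, $x\sim\mu$, and $\xi\sim N(0,1)$ is independent of $x$. No density is assumed for $\mu$. The main example is the *angular design*
$$
x=(x^{(1)},\dots,x^{(q)})\in\mathbb R^{2q},\qquad x^{(i)}=(\cos\alpha_i,\sin\alpha_i),
$$
with independent uniform angles. Here $d=2q$, and the support is a torus of codimension $q$.

### 2.2 Sparse deep neural networks

Following Wu and Li (2024), let $\sigma(u)=\log(1+e^u)-\log2$ and
$$
\mathcal F_r=\Big\{x\mapsto\theta_L\sigma(\theta_{L-1}\cdots\sigma(\theta_1x)\cdots):\ \sum_{l=1}^L\|\theta_l\|_{1,1}\le r\Big\}.
$$
The hidden widths are arbitrary and may depend on $n$. We assume $f_0\in\mathcal F_r$ and let
$$
\hat f\in\arg\min_{f\in\mathcal F_r}\frac1n\sum_{i=1}^n(y_i-f(x_i))^2. \tag{1}
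$$
The activation splits into a linear part and an even part:
$$
\sigma(u)=\frac u2+\phi(u),\qquad \phi(u)=\log\cosh\frac u2=\sum_{l\ge1\text{ odd}}\log\Big(1+\frac{u^2}{\pi^2l^2}\Big). \tag{2}
$$

### 2.3 Nonparametric estimation of partial derivatives

Each network is defined on all of $\mathbb R^d$, and $\nabla f$ denotes its full gradient, including the components normal to the support of $\mu$. The minimax risk is
$$
\mathcal M_L=\inf_{\hat g}\sup_{f_0\in\mathcal F_r}\mathbb E\|\hat g-\nabla f_0\|_{L^2}^2,
$$
where $\hat g$ ranges over all vector fields computed from the sample.

## 3 Main results

Sections 3.1 and 3.2 give upper bounds for $L=2$. Section 3.3 gives lower bounds for every depth. Proofs are in the appendices.

### 3.1 Convergence of the model

**Assumption 3.1 (Bounded inputs).** $\|x\|_\infty\le1$ almost surely.

The following bound is standard (Bartlett and Mendelson, 2002).

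**Lemma 3.2 (Convergence of the model).** *Let $L=2$. Under Assumption 3.1, $\mathbb E\|\hat f-f_0\|_{L^2}^2\le Cn_*^{-1/2}$, where $C$ depends only on $r$.*

### 3.2 Convergence of partial derivatives

Two assumptions take the place of a density.

**Assumption 3.3 (Mixture of ellipses).** There is a random vector $x'$ such that $x_\alpha=x\cos\alpha+x'\sin\alpha$ has law $\mu$ for every $\alpha$.

**Assumption 3.4 (No linear dependence).** For every unit vector $w$, $\mathbb E(w\cdot x)^2\le b$ and $\mathbb E|w\cdot x|^{-1/4}\le b$.

The uniform law on the unit sphere of $\mathbb R^d$, $d\ge2$, satisfies both, with $x'$ a uniform unit vector orthogonal to $x$ and $b$ depending on $d$. For angles, the constant is independent of the dimension.

**Lemma 3.5 (Angular design).** *The angular design satisfies Assumptions 3.1, 3.3 and 3.4 with an absolute constant $b$.*

The next lemma says that if a network is very small on one ellipse, its large neurons form tight groups whose output weights cancel.

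**Lemma 3.6 (Cancellation on one ellipse).** *For every $B\ge1$ there is $C_1\ge8$ with the following property. Let $(a_j,\omega_j)$ be a finite list in $\mathbb R\times\mathbb C$, invariant under $\omega\mapsto-\omega$, with $\sum|a_j|\le B$ and $\sum|\omega_j|\le B$. Put $g(\alpha)=\sum_ja_j\phi(\operatorname{Re}(\omega_je^{i\alpha}))$, and suppose that*
$$
\Big(\frac1{2\pi}\int_0^{2\pi}g^2\Big)^{1/2}\le t^{-C_1t}\quad\text{for some }t\ge C_1 .
$$
*Then for each $s\in[4/t,1]$ there are disjoint index sets $I$ that cover $\{j:|\omega_j|\ge s\}$ and satisfy*
$$
\sum_I\Big|\sum_{j\in I}a_j\Big|\le e^{-t},\qquad \sum_Id_I^{1/4}\le(6se^{-ts})^{1/4},
$$
*where $d_I=\max_{j,k\in I}|\omega_j-\omega_k|$.*

One ellipse sees only a planar projection of the weights. Averaging over ellipses recovers the weights themselves, with no loss in the dimension or the width.

**Lemma 3.7 (Cancellation in high dimension).** *Let Assumptions 3.1, 3.3 and 3.4 hold, and let $B,C_1$ be as above. Let $g(x)=\sum_ja_j\phi(w_j\cdot x)$ satisfy*
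$$
\sum_j|a_j|\le B,\qquad \sum_j\|w_j\|_1\le B/2,\qquad \|g\|_{L^2}\le\tfrac12t^{-C_1t}
$$
*for some $t\ge C_1$. Let $k\in\{2,4\}$, and let $S$ be an even map from $\mathbb R^d$ to a normed space with $S(0)=0$ and*
$$
\|S(w)-S(w')\|\le\max(\|w\|_2,\|w'\|_2)^{k-1}\|w-w'\|_2. \tag{3}
$$
*Then $\|\sum_ja_jS(w_j)\|\le Ct^{-k}$, where $C$ depends only on $B$ and $b$.*

These lemmas lead to the first main result.

**Theorem 3.8 (Convergence of partial derivatives).** *Let $L=2$ and $n_*\ge16$. Under Assumptions 3.1, 3.3 and 3.4, the estimator (1) satisfies*
$$
\mathbb E\|\nabla\hat f-\nabla f_0\|_{L^2}^2\le C\Big(\frac{\log\log n_*}{\log n_*}\Big)^4,
$$
*where $C$ depends only on $r$ and $b$. If in addition no nonzero quadratic form vanishes $\mu$-almost surely, the exponent improves to $8$, with $C$ depending on $r$ and $\mu$.*

**Remark 3.9.** (i) The estimator uses no knowledge of the manifold, and no boundary condition is imposed. The constants do not depend on the width.

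(ii) The second statement applies to the circle and to every sphere. It does not apply to two or more angles, since $\|x^{(1)}\|_2^2-\|x^{(2)}\|_2^2$ then vanishes on the data.

### 3.3 Lower bounds and the effect of depth

We need networks that are nearly constant on the unit circle but have a visible radial derivative. Let $M\ge8$ be a multiple of $4$, let $e_k=(\cos(2\pi k/M),\sin(2\pi k/M))$, and for $0<\rho\le1$ define
$$
V_\rho(x)=\frac1M\sum_{k=1}^M\sigma(\rho\,e_k\cdot x),\qquad x\in\mathbb R^2 .
$$
Let $c_\rho$ be its value at the point of the unit circle with angle $\pi/(2M)$.

**Lemma 3.10 (Nearly radial networks).** *We have $\rho^2/20\le c_\rho\le\rho^2/16$ and $c_\rho=\rho^2/16+O(\rho^4)$. On the unit circle,*
$$
|V_\rho-c_\rho|\le\rho^M,\qquad x\cdot\nabla V_\rho=2c_\rho-\rho^4/256+O(\rho^6).
$$
*The implied constants are absolute.*

A second hidden layer can remove almost all of the remaining oscillation.

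**Lemma 3.11 (Correction by a second hidden layer).** *Let $p$ be a sufficiently large integer, $K=2^p$, $M=16p^2$ and $p^{-4}\le\rho\le1/2$. There is a three-layer network $R_\rho$ on $\mathbb R^2$, with hidden widths at most $pM$ and $8K$, such that*
$$
\|\theta_1\|_{1,1}\le48p^3\rho,\qquad\|\theta_2\|_{1,1}\le8/K,\qquad\|\theta_3\|_{1,1}\le p/K,
$$
*and $|V_\rho-R_\rho-c_\rho|\le K^{-K}$ on the unit circle.*

**Theorem 3.12 (Minimax rates).** *Consider the angular design. Put $\tau=4$ if $q\ge2$ and $\tau=8$ if $q=1$. Fix $r>0$ and $L\ge2$. Suppose that $n_*\ge n_0$ and that every hidden width is at least $\log^2n_*$. Then*
$$
c\Big(\frac{\log\log n_*}{\log n_*}\Big)^{\tau}\le\mathcal M_2\le C\Big(\frac{\log\log n_*}{\log n_*}\Big)^{\tau},
$$
*whereas*
$$
\mathcal M_L\ge\frac{c}{(\log\log n_*)^{3\tau}}\qquad\text{for }L\ge3 .
$$
*The constants $c,C,n_0$ depend only on $r$ and $L$.*

**Remark 3.13.** (i) Take $q\ge2$ and unrestricted widths. With two layers, the sample size needed for squared error $\varepsilon$ is $\log(2d)\exp\{\Theta(\varepsilon^{-1/4}\log(1/\varepsilon))\}$. With three layers it is at least $\log(2d)\exp\exp(c\varepsilon^{-1/12})$. The difficult regression functions depend on only four coordinates.

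(ii) The form of the constraint matters. Suppose that it is replaced by a bound on the path norm $\sum_j|a_j|\|w_j\|_1$ of $\sum_ja_j\sigma(w_j\cdot x)$. Fix a small $\rho$ and let $M\to\infty$ in $V_\rho(x^{(1)})-V_\rho(x^{(2)})$. The path norm stays below $3\rho$ and the values on the torus tend to zero, while the gradient stays bounded away from zero. For unrestricted width, the minimax risk then does not tend to zero.

## 4 Conclusion

A bound on the total weight of a two-layer softplus network makes its normal derivatives estimable from data on a torus or a sphere. On the torus we have determined the exact rate. We have also shown that depth, which affects only the constant in the bound of Wu and Li, here changes the scale of the rate.

Three questions remain open. First, we do not know whether estimation is consistent for $L\ge3$ uniformly in the width, and we do not claim that the exponent $3\tau$ is sharp. Second, we have no matching lower bound for spheres with $d\ge3$. Third, curved designs that are not mixtures of ellipses require a replacement for Lemma 3.7.

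## Appendix A: Proof of Section 3.1

**Proof of Lemma 3.2.** Let $\epsilon_i$ be independent Rademacher or standard normal variables. The contraction inequalities (Ledoux and Talagrand, 1991, Corollary 3.17 and Theorem 4.12) give
$$
\mathbb E\sup_{f\in\mathcal F_r}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|\le r\,\mathbb E\sup_{\|w\|_1\le r}\Big|\frac1n\sum_i\epsilon_i\sigma(w\cdot x_i)\Big|\le2r^2\sqrt{2/n_*}.
$$
For $h=\hat f-f_0$, optimality gives $\sum_ih(x_i)^2\le2\sum_i\xi_ih(x_i)$. The expected empirical squared norm of $h$ is therefore at most $Cn_*^{-1/2}$. Since $|f|\le r^2$ for $f\in\mathcal F_r$, symmetrization and contraction bound the expected uniform difference between empirical and population squared norms by $Cn_*^{-1/2}$ as well. ∎

## Appendix B: Proof of Section 3.2

**Proof of Lemma 3.5.** Obtain $x'$ by adding $\pi/2$ to every angle. For a unit vector $w$ we have $\mathbb E(w\cdot x)^2=1/2$, so only the negative moment needs proof.

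The Bessel function $J_0$ equals $1-u^2/4+O(u^4)$ near zero, has modulus below one elsewhere, and is $O(|u|^{-1/2})$ at infinity. Hence $|J_0(u)|\le(1+cu^2)^{-1/4}$ for some $c>0$, and
$$
|\mathbb Ee^{iu\,w\cdot x}|=\prod_i|J_0(u\|w^{(i)}\|_2)|\le(1+cu^2)^{-1/4}.
$$
Averaging over $u\sim N(0,s^2)$ gives $\mathbb Ee^{-s^2(w\cdot x)^2/2}\le\min(1,Cs^{-1/2})$. Now take expectations in the identity
$$
|w\cdot x|^{-1/4}=C\int_0^\infty s^{-3/4}e^{-s^2(w\cdot x)^2/2}\,ds.\qquad∎
$$

**Proof of Lemma 3.6.** We read the neurons from their poles, as Fefferman (1994) does. To make this quantitative, we combine the three-circles argument familiar from ill-posed problems (John, 1960) with a version of Cartan's covering lemma (Levin, 1996). Constants $C$ depend on $B$ but not on $C_1$.

*Step 1: the groups.* Call $v=\omega_j/l$, with $l$ an odd integer of either sign, a *node*. Nodes are counted with their labels $(j,l)$. For every $u>0$,
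$$
\#\{v:|v|\ge u\}\le2B/u,\qquad\text{and hence}\qquad\sum_{|v|<u}|v|^2\le4Bu. \tag{4}
$$
Let $\mathcal W$ consist of the nodes with $|v|\ge s/6$, and let $N=|\mathcal W|\le3Bt$. We may assume $N\ge1$. Put
$$
H=se^{-ts}\le s/54,\qquad \delta_k=H(k/N)^4\quad(1\le k\le N).
$$
An open disk of radius $\delta_k$ centered at a point of $\mathcal W$ is *heavy* if it contains at least $k$ points of $\mathcal W$. Let $E$ be the union of the heavy disks. It contains $\mathcal W$ and has three properties.

(a) *Its components $U$ satisfy $\sum_U(\operatorname{diam}U)^{1/4}\le(6H)^{1/4}$.* By the Vitali lemma, $U$ is covered by the triples of disjoint heavy disks in $U$, say of radii $\delta_{k_i}$. Thus $\operatorname{diam}U\le6\sum_i\delta_{k_i}$, and $(\operatorname{diam}U)^{1/4}\le(6H)^{1/4}|\mathcal W\cap U|/N$.

(b) *If $\omega\notin E$, its $k$th nearest point of $\mathcal W$ is at distance at least $\delta_k/2$.* Otherwise the disk of radius $\delta_k$ about its nearest point would be heavy and would contain $\omega$.

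(c) *If $|\omega|\ge s/2$ and $\omega\notin E$, then $l\omega\notin E$ for every odd $l$.* Suppose that $l\omega$ lies in a heavy disk with center $v$ and radius $\delta_k$. Dividing the nodes in this disk by $l$ gives nodes of modulus at least $s/2-2H\ge s/6$. So the disk with center $v/l$ and radius $\delta_k$ is heavy. It contains $\omega$, a contradiction.

For each component $U$ that contains some $\omega_j$ with $|\omega_j|\ge s$, take $I=\{j:\omega_j\in U\}$. Property (a) gives the bound on the diameters, and also $\overline U\subset\{|\omega|\ge s/2\}$. It remains to bound the sums of weights.

*Step 2: continuation.* For $\zeta\in\mathbb C\setminus\{0\}$ set
$$
z_j=\frac{\omega_j\zeta+\bar\omega_j/\zeta}{4},\qquad G=\sum_ja_jz_j'\tanh z_j,\qquad D=\prod_j\cosh z_j .
$$
The product $GD$ is holomorphic, and $|GD|\le B^2e^{B|\zeta|/2}$ for $|\zeta|\ge1$.

On the unit circle, $|G|=|g'|$. Since $g'$ and $g''$ are bounded by $C$, elementary interpolation gives
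$$
\|g'\|_\infty\le C\|g\|_\infty^{1/2}\le Ct^{-C_1t/3}.
$$
Apply the three-circles theorem with radii $1$ and $8t$. For $|\zeta|\le4t$, the inner circle has weight at least $\log2/\log(8t)\ge1/(3\log t)$. Therefore
$$
|G(\zeta)D(\zeta)|\le e^{Ct-C_1t/9},\qquad1\le|\zeta|\le4t. \tag{5}
$$

*Step 3: a lower bound for $D$.* The map
$$
Z(\omega)=i\big(\pi+\sqrt{\pi^2+|\omega|^2}\big)/\omega
$$
is a diffeomorphism from $\mathbb C\setminus\{0\}$ onto $\{|\zeta|>1\}$. Fix $\zeta=Z(\omega)$ and consider the real-linear map $P(v)=(v\zeta+\bar v/\zeta)/(2\pi i)$. Direct calculation gives $P(\omega)=1$ and $|\zeta|-|\zeta|^{-1}=2\pi/|\omega|$. It follows that
$$
|1-P(v)|=|P(\omega-v)|\ge\frac{|\omega-v|}{|\omega|},\qquad|P(v)|\le|v|\Big(\frac1{|\omega|}+\frac1\pi\Big). \tag{6}
$$
The product formula for $\cosh$ gives $D(\zeta)=\prod_v(1-P(v))$ over all nodes, with the labels $\pm l$ paired.

Suppose that $|\omega|\ge s/2$ and $\omega\notin E$. We split the product into three parts.

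- Nodes outside $\mathcal W$ have $|P(v)|\le3|v|/s\le1/2$. Each pair contributes $|1-P(v)^2|\ge e^{-2|P(v)|^2}$. By (4), together they contribute at least $e^{-C/s}$.
- Nodes in $\mathcal W$ with $|v|<|\omega|/2$ contribute at least $2^{-N}$, by (6).
- The remaining nodes number $m\le4B/|\omega|$. By (b), (6) and $m!/N^m\ge e^{-N}$, they contribute at least
$$
\Big(\frac H{2|\omega|}\Big)^m\Big(\frac{m!}{N^m}\Big)^4\ge\exp\Big\{-\frac{4B}{|\omega|}\Big(\log\frac{2|\omega|}s+ts\Big)-4N\Big\}\ge e^{-Ct}.
$$

Thus $|D(\zeta)|\ge e^{-Ct}$. Also $|\zeta|\le1+4\pi/s\le4t$. If $C_1$ is large enough, (5) yields
$$
|G(Z(\omega))|\le e^{-2t}\qquad\text{whenever }|\omega|\ge s/2\text{ and }\omega\notin E. \tag{7}
$$

*Step 4: residues.* For $\omega_j\ne0$, (6) shows that the zeros of $\cosh z_j$ in $|\zeta|>1$ are exactly the points $Z(\omega_j/l)$. They are simple because $z_j'\ne0$ there. Each contributes $a_j$ to the residue of $G$.

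For $X\subset\mathbb C\setminus\{0\}$ write $\nu(X)=\sum_{\omega_j\in X}a_j$. By the symmetry of the list, the residues of $G$ in $Z(X)$ sum to
$$
A(X)=2\sum_{l\ge1\text{ odd}}\nu(lX).
$$
Let $U$ be one of the chosen components and let $k\ge1$ be odd. If $k>2B/s$, then $kU$ contains no node and $A(kU)=0$.

Otherwise, the boundary of $kU$ avoids $E$ by (c). It lies on at most $N^2$ circles of radius at most $2B$, and the derivative of $Z$ is bounded there by $Ct^2$. So the boundary of $Z(kU)$ has length at most $Ct^4$. The residue theorem and (7) give $|A(kU)|\le Ct^4e^{-2t}$.

Möbius inversion over the odd integers writes $2\nu(U)$ as a sum of the $A(kU)$ with coefficients in $\{0,\pm1\}$. There are at most $Ct$ relevant values of $k$ and at most $N$ components. Hence $\sum_U|\nu(U)|\le Ct^6e^{-2t}\le e^{-t}$ when $C_1$ is large. ∎

**Proof of Lemma 3.7.** The averaging follows the idea of Kaufman's (1968) energy proof of the projection theorem.

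Replace each $(a_j,w_j)$ by the two terms $(a_j/2,\pm w_j)$. This changes neither $g$ nor the sum to be bounded, and now $\sum\|w_j\|_1\le B$. Put $\omega(w)=w\cdot x-i\,w\cdot x'$, so that $w\cdot x_\alpha=\operatorname{Re}(\omega(w)e^{i\alpha})$. Then
$$
|w\cdot x|\le|\omega(w)|=\max_\alpha|w\cdot x_\alpha|\le\|w\|_1\ \text{ a.s.},\qquad\mathbb E|\omega(w)|^2\le2b\|w\|_2^2 .
$$
By Assumption 3.3 and Markov's inequality, Lemma 3.6 applies to the list $(a_j,\omega(w_j))$ on an event $\mathcal G$ of probability at least $3/4$. By Assumption 3.4, we can choose $c_0\le1/B$ such that $\mathbb P(|w\cdot x|<2c_0\|w\|_2)\le1/4$ for all $w$.

*Step 1: one scale.* Let $4/(c_0t)\le u\le B$. Let $T$ be a $1/u$-Lipschitz map with $\|T\|\le1$ that vanishes on $\{\|w\|_2\le u\}$. We claim that
$$
\Big\|\sum_ja_jT(w_j)\Big\|\le Ce^{-c_0tu/8}. \tag{8}
$$
Set $s=c_0u\in[4/t,1]$ and
$$
\chi(w)=\min\{1,(|\omega(w)|/s-1)_+\},\qquad m(w)=\mathbb E[1_{\mathcal G}\chi(w)].
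$$
The function $m$ is $C/u$-Lipschitz, and $m(w)\ge1/2$ when $\|w\|_2\ge u$. Thus $\tilde T=T/\max(m,1/2)$ is $C/u$-Lipschitz, is bounded by $2$, and satisfies $T=m\tilde T$. With $T_j=\chi(w_j)\tilde T(w_j)$ we obtain
$$
\sum_ja_jT(w_j)=\mathbb E\Big[1_{\mathcal G}\sum_ja_jT_j\Big].
$$

On $\mathcal G$, take the groups of Lemma 3.6. Outside them $T_j=0$. Define
$$
X_{jl}=1+\frac{\|w_j-w_l\|_2}{|\omega(w_j-w_l)|},
$$
with $X_{jl}=1$ if $w_j=w_l$. Assumption 3.4 gives $\mathbb EX_{jl}^{1/4}\le1+b$. For $j,l$ in one group $I$,
$$
\|T_j-T_l\|\le C\min\Big\{1,\frac{d_I+\|w_j-w_l\|_2}u\Big\}\le C\Big(\frac{X_{jl}d_I}u\Big)^{1/8}.
$$
Subtract from each $T_j$ the $|a_l|$-weighted average of the $T_l$ over its group. The Cauchy–Schwarz inequality then gives
$$
\Big\|\sum_{j\in I}a_jT_j\Big\|\le2\Big|\sum_{j\in I}a_j\Big|+C\Big(\frac{d_I}u\Big)^{1/8}\Big(\sum_{j,l\in I}|a_ja_l|X_{jl}^{1/4}\Big)^{1/2}.
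$$
Summing over $I$, and using Cauchy–Schwarz again together with Lemma 3.6, we get
$$
\Big\|\sum_ja_jT_j\Big\|\le2e^{-t}+Ce^{-ts/8}\Big(\sum_{j,l}|a_ja_l|X_{jl}^{1/4}\Big)^{1/2}.
$$
The last sum has expectation at most $(1+b)B^2$. This proves (8).

*Step 2: all scales.* Let $u_i=2^{i+2}/(c_0t)$ and $\psi_i(w)=\min\{1,(\|w\|_2/u_i-1)_+\}$. Decompose
$$
S=(1-\psi_0)S+\sum_{i\ge0}(\psi_i-\psi_{i+1})S.
$$
By (3), the first term is bounded by $Ct^{-k}$. The $i$th term of the sum is supported in $\{u_i\le\|w\|_2\le4u_i\}$, is bounded by $Cu_i^k$, and is $Cu_i^{k-1}$-Lipschitz. It vanishes at every $w_j$ if $u_i>B$. Hence (8) gives
$$
\Big\|\sum_ja_jS(w_j)\Big\|\le Ct^{-k}+C\sum_{i\ge0}u_i^ke^{-c_0tu_i/8}\le Ct^{-k}.\qquad∎
$$

**Proof of Theorem 3.8.** Gradients of functions in $\mathcal F_r$ are bounded by $r^2$, so we may assume that $n_*$ is large. Let $B=\max(1,4r)$, and take $t=c\log n_*/\log\log n_*$ with $c$ so small that $n_*^{-1/8}\le\frac12t^{-C_1t}$.

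By Lemma 3.2, $h=\hat f-f_0$ satisfies $\|h\|_{L^2}\le n_*^{-1/8}$ outside an event of probability $Cn_*^{-1/4}$. That event contributes at most $Cn_*^{-1/4}$ to the risk, so we work on its complement.

By (2), $h=v\cdot x+g$, where $g=\sum_ja_j\phi(w_j\cdot x)$ satisfies the weight bounds of Lemma 3.7. Assumption 3.3 with $\alpha=\pi$ shows that $\mu$ is symmetric. The two parts of $h$ are therefore orthogonal, and each has norm at most $n_*^{-1/8}$. Assumption 3.4 and Jensen's inequality give
$$
\|v\|_2\le b^4\|v\cdot x\|_{L^2}\le b^4n_*^{-1/8}.
$$

Let $S(w)$ be the vector field $x\mapsto w\phi'(w\cdot x)$, regarded as an element of $L^2$. Since $\phi'(0)=0$ and $|\phi''|\le1/4$, it satisfies (3) with $k=2$, up to the factor $\sqrt b/2$. Lemma 3.7 gives $\|\nabla g\|_{L^2}\le Ct^{-2}$, which proves the first statement.

For the second, let $S(w)$ be the function $x\mapsto\phi(w\cdot x)-(w\cdot x)^2/8$ in $C^1([-1,1]^d)$. It satisfies (3) with $k=4$, up to a factor depending on $d$. Hence, with $Q=\frac18\sum_ja_jw_jw_j^\top$,
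$$
\|g-x^\top Qx\|_{C^1}\le Ct^{-4},\qquad\text{and so}\qquad\|x^\top Qx\|_{L^2}\le Ct^{-4}.
$$
By hypothesis, $Q\mapsto\|x^\top Qx\|_{L^2}$ is a norm on symmetric matrices. Therefore $\|\nabla g\|_{L^2}\le Ct^{-4}$. ∎

## Appendix C: Proof of Section 3.3

**Proof of Lemma 3.10.** The linear parts in (2) cancel because $\sum_ke_k=0$. The bounds on $c_\rho$ follow from $u^2/10\le\phi(u)\le u^2/8$ on $[-1,1]$. Since $\phi(u)=u^2/8-u^4/192+O(u^6)$,
$$
V_\rho(x)=\frac{\rho^2\|x\|_2^2}{16}-\frac{\rho^4\|x\|_2^4}{512}+O(\rho^6)
$$
in $C^1$ on the closed unit disk. This gives both expansions.

For the oscillation we use an exact formula. If $a>0$ and $\lambda=e^{-\operatorname{arsinh}a}$, then $1+a^{-2}\cos^2\alpha$ is a constant multiple of $|1+\lambda^2e^{2i\alpha}|^2$. Since $4$ divides $M$,
$$
\prod_{k=1}^M\big(1+\lambda^2e^{2i(\alpha-2\pi k/M)}\big)=(1-\lambda^Me^{iM\alpha})^2 .
$$
Apply this to each term of (2), with $a=\pi l/\rho$. At the point of the unit circle with angle $\alpha$, and with $u=\cos M\alpha$, we obtain
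$$
V_\rho=c_\rho+\frac2M\sum_{l\ge1\text{ odd}}\log\Big(1-\frac u{Y(\rho/l)}\Big),\qquad Y(\rho)=\cosh\Big(M\operatorname{arsinh}\frac\pi\rho\Big).
$$
Logarithmic differentiation gives $-\rho Y'(\rho)/Y(\rho)\ge M/2$ on $(0,1]$. Together with $\operatorname{arsinh}a\ge\log(2a)$, this shows that
$$
Y(\rho/l)\ge l^{M/2}Y(\rho)\ \text{ for real }l\ge1,\qquad Y(\rho)\ge\tfrac12(2\pi/\rho)^M. \tag{9}
$$
As a function of $z=u/Y(\rho)$, $V_\rho$ therefore extends holomorphically to $|z|\le1/2$. On this disk,
$$
|V_\rho-c_\rho|\le\frac{8|z|}M\le|z|,\qquad\Big|\frac{dV_\rho}{dz}(0)\Big|\ge\frac2M. \tag{10}
$$
On the circle, $|z|\le1/Y(\rho)\le\rho^M$. ∎

**Proof of Lemma 3.11.** We correct the error repeatedly on shrinking complex disks, roughly squaring it each time as in a Newton iteration. Put
$$
\rho_i=2^{i/p}\rho,\qquad Y_i=Y(\rho_i)\quad(0\le i\le p),
$$
and let $k_i=2^{i-1}$ and $\varepsilon_i=K^{-6k_i-1}$ for $i\ge1$. By (9) and $M=16p^2$, we have $Y_{i+1}\le K^{-8}Y_i$.

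Regard all functions on the circle as functions of $u=\cos M\alpha$, and set $E_1=V_\rho-c_\rho$. We construct univariate networks $N_1,\dots,N_p$ such that the residuals $E_{i+1}=E_i-N_i(V_{\rho_i})$ are holomorphic and satisfy
$$
|E_i|\le\varepsilon_i\quad\text{on }|u|\le K^{-8}Y_{i-1}/2,\qquad1\le i\le p+1. \tag{11}
$$
For $i=1$ this follows from (10).

Suppose that (11) holds for some $i\le p$. Write $k=k_i$, $\varepsilon=\varepsilon_i$, $V=V_{\rho_i}$, $\gamma=c_{\rho_i}$ and $z=u/Y_i$. Then $|E_i|\le\varepsilon$ and $|V|\le1$ on $|z|\le1/2$.

*Step 1: interpolation by a polynomial in $V^2$.* A holomorphic self-map $F$ of the unit disk with $F(0)=0$ and $|F'(0)|=a>0$ has a holomorphic inverse branch on the disk of radius $a^2/8$. This follows from $|F(z)-F'(0)z|\le2|z|^2$ and Rouché's theorem on $|z|=a/4$.

Apply this to $F(z)=(V(z/2)^2-\gamma^2)/2$, for which $a\ge\gamma/M$ by (10). It shows that $W=V^2$ has a holomorphic inverse $z(W)$ on
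$$
|W-\gamma^2|\le\beta,\qquad\beta=\frac{\gamma^2}{8M^2},
$$
with $z(\gamma^2)=0$ and $|z(W)|\le1/2$. Since $\gamma\ge p^{-8}/20$, we have $2/\beta\le K$ for large $p$.

On this disk, $|E_i(z(W))/W|\le\varepsilon/\beta$. Take the Taylor polynomial of this quotient of degree $k-1$ at $\gamma^2$ and multiply it by $W$. By Cauchy's estimates, the resulting polynomial $\Pi(W)=\sum_{m=1}^k\Pi_mW^m$ satisfies
$$
\sum_m|\Pi_m|\le\varepsilon(2/\beta)^k\le\varepsilon K^k.
$$
The difference $E_i-\Pi(V^2)$ has a zero of order at least $k$ at $z=0$, and is bounded by $2\varepsilon K^k$ on $|z|\le1/2$. The Schwarz lemma gives
$$
|E_i-\Pi(V^2)|\le2\varepsilon K^{-7k}\qquad\text{on }|z|\le K^{-8}/2. \tag{12}
$$

*Step 2: replacing the polynomial by a network.* We use the classical reproduction of polynomials by neurons with small weights (Mhaskar, 1996). By (2), $\phi(v)=\sum_{m\ge1}\phi_mv^{2m}$ with $20^{-m}\le|\phi_m|\le1$.

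Let $J=4k$, and let $\sum_m\lambda_{jm}s^m$, $0\le j\le J$, be the Lagrange basis polynomials for the points $0,1/J,\dots,1$. Their product formula gives
$$
\sum_{j,m}|\lambda_{jm}|\le\sum_j\frac{(2J)^J}{j!\,(J-j)!}\le11^J .
$$
Define
$$
N_i(v)=\sum_{j=1}^Ja_j\,\phi\big(K^{-2}\sqrt{j/J}\;v\big),\qquad a_j=\sum_{m=1}^k\lambda_{jm}\frac{\Pi_mK^{4m}}{\phi_m}.
$$
For large $p$,
$$
\sum_j|a_j|\le11^{4k}20^kK^{5k}\varepsilon\le K^{6k}\varepsilon=1/K.
$$
Lagrange interpolation is exact up to degree $J$, so $N_i(v)$ and $\Pi(v^2)$ have the same Taylor coefficients through degree $2J$. For complex $|v|\le1$, it follows that
$$
|N_i(v)-\Pi(v^2)|\le K^{6k}\varepsilon\sum_{m>J}K^{-4m}\le\varepsilon K^{-10k}.
$$
Together with (12), this gives $|E_{i+1}|\le\varepsilon K^{-6k}=\varepsilon_{i+1}$ on $|u|\le K^{-8}Y_i/2$. The induction is complete.

*Step 3: the weights.* Put $R_\rho=\sum_{i=1}^pN_i(V_{\rho_i})$. By (9), the last disk in (11) contains $[-1,1]$. The error on the circle is therefore at most $\varepsilon_{p+1}\le K^{-K}$.

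Since $\phi(v)=(\sigma(v)+\sigma(-v))/2$, $R_\rho$ is a three-layer network. Its first layer has $pM$ rows, each of $\ell_1$-norm at most $3\rho$. Its second layer has $\sum_i8k_i\le8K$ rows, each of $\ell_1$-norm at most $K^{-2}$. Its output layer has norm at most $p/K$. ∎

**Proof of Theorem 3.12.** The upper bound follows from Lemma 3.5 and Theorem 3.8. For the lower bounds, fix a small $\kappa\le1/2$ depending on $r$ and $L$.

- If $L=2$, let $M$ be the least multiple of $4$ with $M^M\ge n_*$, so that $M\asymp\log n_*/\log\log n_*$. Put $\rho=\kappa/M$ and $U_\rho=V_\rho$.
- If $L\ge3$, let $p=\lceil\log_2\log n_*\rceil$, with $K$ and $M$ as in Lemma 3.11. Put $\rho=\kappa p^{-3}$ and $U_\rho=V_\rho-R_\rho$.

Define $U_{2\rho}$ in the same way, with the same $M$.

The gradient of $R_\rho$ is bounded by the product of its layer norms, which is $O(p^4/K^2)=O(\rho^6)$. In both cases, Lemmas 3.10 and 3.11 thus give, on the unit circle,
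$$
|U_\rho-c_\rho|\le1/n_*,\qquad x\cdot\nabla U_\rho=2c_\rho-\rho^4/256+O(\rho^6), \tag{13}
$$
and likewise with $2\rho$ in place of $\rho$.

If $q\ge2$, set $m=\lfloor q/2\rfloor$ and
$$
h_i=U_\rho(x^{(2i-1)})-U_\rho(x^{(2i)}),\qquad1\le i\le m.
$$
If $q=1$, set $m=1$ and $h_1=U_{2\rho}-(c_{2\rho}/c_\rho)U_\rho$. Since $c_{2\rho}/c_\rho=4+O(\rho^2)$, (13) shows that this function has radial derivative $-3\rho^4/64+O(\rho^6)$. In either case, on the support of $\mu$,
$$
|h_i|\le C/n_*,\qquad\|\nabla h_i\|_2\ge c\rho^{\tau/2}. \tag{14}
$$

We next place these functions in $\mathcal F_r$. The first layer of $h_i$ has norm $O(\kappa)$, and the second-layer weights of the corrections have norm $O(1/K)$. A scalar $v$ can be carried through a further layer by the identity
$$
v=\frac{\sigma(\eta v)-\sigma(-\eta v)}\eta .
$$
A small constant $\eta$ makes the added hidden weights as small as desired, at the price of a constant factor in the output layer. For $L\ge3$, use this to carry the $V$ terms through the second hidden layer, and then to carry $h_i$ through any remaining layers.

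This writes $h_i$ as an $L$-layer network of width $O(\log n_*)$. Its hidden layers have total norm at most $r/2$, and its output layer has norm at most $C(r,L)$. Hence $f_i=c(r,L)h_i$ belongs to $\mathcal F_r$.

Compare the zero function with $f_1,\dots,f_m$. Different $f_i$ use different coordinates, so by (14) the $m+1$ gradients are pairwise at $L^2$ distance at least $c\rho^{\tau/2}$. The Kullback–Leibler divergence of the sample law under $f_i$ from the law under zero is
$$
\frac n2\|f_i\|_{L^2}^2\le\frac{C\log(2d)}{n_*}\le\frac1{16}\log\max(m,2)
$$
for large $n_*$. Le Cam's bound for $m=1$ and its multiple-hypothesis version for $m\ge2$ (Tsybakov, 2009, Theorems 2.2 and 2.5) give $\mathcal M_L\ge c\rho^\tau$. Substituting the two choices of $\rho$ proves both lower bounds. ∎
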